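# Sparse Generalized Eigenvalue Problem via Random Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the estimation of a $k$-sparse leading generalized eigenvector of an $n\times n$ matrix pair $(\mathbf A,\mathbf B)$ from samples. Existing polynomial-time guarantees deteriorate with the conditioning of $\mathbf B$. We show that, for every $\mathbf B$, this dependence disappears on all but a small fraction of the supports. The device is to eliminate a small random set of variables before looking for a sparse vector. For general $\mathbf A$, a polynomial-time algorithm is obtained that needs $O(k^2\log n)$ samples at fixed accuracy, eigengap and confidence. Under the planted clique hypothesis, the exponent 2 cannot be lowered even for $\mathbf B=\mathbf I_n$. For rank-one $\mathbf A$, which covers sparse regression and discriminant analysis, $k^{1+1/t}\,\mathrm{polylog}(n)$ samples are shown to suffice in time $n^{t+O(1)}$, for every fixed integer $t$. This approaches the information-theoretic limit. Neither algorithm needs to know $\mathbf B$.

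**Index Terms.** Condition number, expectation threshold, random support, sparse CCA, sparse generalized eigenvalue problem, sparse regression.

## I. Introduction

The leading generalized eigenvector of a pair $(\mathbf A,\mathbf B)$, with $\mathbf A$ symmetric and $\mathbf B$ positive definite, maximizes the Rayleigh quotient
$$R(\mathbf x)=\frac{\mathbf x^T\mathbf A\mathbf x}{\mathbf x^T\mathbf B\mathbf x}.$$
Principal component analysis (PCA), canonical correlation analysis (CCA), discriminant analysis and least squares all lead to this generalized eigenvalue problem (GEP). In high dimensions the matrices are estimated from few samples, and one looks for a maximizer with $k\ll n$ nonzero entries.

The case $\mathbf B=\mathbf I_n$ is well understood. The semidefinite relaxation of [1] succeeds with $O(k^2\log n)$ samples [2], and a combinatorial alternative is given in [3]. The exponent 2 is optimal under the planted clique hypothesis [4].

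A general $\mathbf B$ has proved harder. It was suggested in [5], [6] to replace $\mathbf B$ by the identity or by its diagonal. Song, Babu and Palomar [7] kept $\mathbf B$ and reduced the sparse problem to a sequence of ordinary GEPs, with a guarantee of stationarity. Statistical guarantees were later proved for convex relaxations and thresholded gradient methods [4], [8], [9]. These depend on the extreme eigenvalues of $\mathbf B$ or of its sparse principal submatrices, and become vacuous when the variables are nearly collinear.

For rank-one $\mathbf A$, this obstacle has been studied at length. Preconditioning removes it for certain structured covariances [10]. In the worst case, Lin, Mirrokni and Woodruff [11] proved under the Small-Set Expansion Hypothesis that the sparsity of an efficiently computed solution must grow almost linearly with the condition number. The work closest to ours is that of Chandrasekaran, Meka and Stavropoulos [12], to whom the idea of pairing an arbitrary design with a random support is due. They solve sparse regression in this model with $\mathrm{poly}(k,\log n,1/\epsilon)$ samples, in polynomial time for condition numbers up to $2^{\mathrm{poly}(n)}$.

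In this paper, we determine the exponent of $k$ in the random-support model, both for regression and for the general sparse GEP. It turns out to be the same for every $\mathbf B$ as for the identity.

- For general $\mathbf A$, $O(k^2\log n)$ samples suffice (Theorem 7). We know of no earlier polynomial-time guarantee for the general problem, or for sparse CCA, that is free of the conditioning of $\mathbf B$.
- For rank-one $\mathbf A$, $k^{1+1/t}\,\mathrm{polylog}(n)$ samples suffice (Theorem 8). Thus, on typical supports, no design creates a polynomial gap in $k$ between efficient and unrestricted estimators.

Both results follow from one statement about positive semidefinite matrices (Theorem 2). After about $k^{1+1/t}$ random variables are eliminated, a random $k$-set splits into blocks of size at most $t$ that cannot cancel one another.

Several known tools enter the proof. Lemma 3 combines a regularized form of the scaling of Forster and Barthe [13], [14], similar to the regularized Tyler estimator [15], with ridge leverage sampling [16]. The blocks are found with the expectation-threshold theorem of Park and Pham [17]. The last step of their analysis is in the spirit of [18].

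Section II formulates the problem. Section III presents the elimination theorem and the algorithms. Section IV analyzes their performance, and Section V concludes.

*Notation:* $[n]=\{1,\ldots,n\}$ with $n\ge2$. For $J\subseteq[n]$, $E_J$ is the space of vectors supported on $J$, $\mathbf x_J$ is $\mathbf x$ with the entries outside $J$ set to zero, and $\mathbf B_J$ is a principal submatrix. We write $\langle\mathbf x,\mathbf y\rangle_B=\mathbf x^T\mathbf B\mathbf y$ and $\|\mathbf x\|_B^2=\langle\mathbf x,\mathbf x\rangle_B$. Unsubscripted norms are Euclidean or spectral. $J\sim\mathrm{Bern}(p)$ means that $J$ contains each index independently with probability $p$. The letter $C$ denotes constants that may change from line to line. Running times count arithmetic operations.

## II. Problem Formulation

The matrix $\mathbf B$ is arbitrary. The support $S$ is a uniformly random $k$-subset of $[n]$, drawn after $\mathbf B$ is fixed. The matrix $\mathbf A$ may depend on $\mathbf B$ and $S$ in any way, so nothing is assumed about the signs or magnitudes of the entries of the eigenvector. The pair is observed as follows.

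**Assumption 1.** We have $\mathbf B\succ\mathbf 0$ and $-\mathbf B\preceq\mathbf A\preceq\mathbf B$. The data are $m$ i.i.d. pairs of symmetric matrices $(\mathbf A^{(j)},\mathbf B^{(j)})$ with mean $(\mathbf A,\mathbf B)$ and $\mathbf B^{(j)}\succeq\mathbf 0$. For all $\mathbf x,\mathbf y$, the variables $\mathbf x^T(\mathbf A^{(j)}-\mathbf A)\mathbf y$ and $\mathbf x^T(\mathbf B^{(j)}-\mathbf B)\mathbf y$ have subexponential norm at most $\nu\|\mathbf x\|_B\|\mathbf y\|_B$.

Constants in the sampling results may depend on $\nu$. The assumption is invariant under any change of basis, so it does not restrict the spectrum of $\mathbf B$. In CCA of jointly Gaussian centered vectors $\mathbf z_1,\mathbf z_2$, take
$$\mathbf A^{(j)}=\begin{bmatrix}\mathbf 0&\mathbf z_1\mathbf z_2^T\\ \mathbf z_2\mathbf z_1^T&\mathbf 0\end{bmatrix},\qquad \mathbf B^{(j)}=\begin{bmatrix}\mathbf z_1\mathbf z_1^T&\mathbf 0\\ \mathbf 0&\mathbf z_2\mathbf z_2^T\end{bmatrix}.$$
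Then $\nu$ is an absolute constant, whatever the nonsingular marginal covariances.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the generalized eigenvalues. In the general case we suppose that $\lambda_1-\lambda_2\ge\gamma$ for a known $\gamma>0$, and that the leading eigenvector $\mathbf v$ lies in $E_S$. The goal is a sparse $\hat{\mathbf x}$ with $R(\hat{\mathbf x})\ge\lambda_1-\epsilon$. The squared sine of the $\mathbf B$-angle between $\hat{\mathbf x}$ and $\mathbf v$ is then at most $\epsilon/\gamma$.

## III. Sparse Generalized Eigenvalue Problem via Random Elimination

### A. Random Elimination

For $T\subseteq[n]$, let
$$d_T(\mathbf x)=\min_{\mathbf f\in E_T}\|\mathbf x-\mathbf f\|_B.$$
When $\mathbf B$ is a covariance matrix, $d_T(\mathbf e_i)^2$ is the residual variance of variable $i$ after regression on the variables in $T$. We call $S$ *$(T,t)$-regular* if it has a partition into blocks $g$ of size at most $t$ such that
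$$\sum_g d_T(\mathbf v_g)^2\le4\|\mathbf v\|_B^2\qquad\text{for all }\mathbf v\in E_S.\tag{1}$$
For $t=1$, this says that $\mathbf B_S$ dominates a quarter of the diagonal matrix of residual variances.

**Example 1.** Let $\mathbf B=\mathbf 1\mathbf 1^T+\omega^2\mathbf I_n$ with $\omega$ small. If the entries of $\mathbf v$ sum to zero, then $\|\mathbf v\|_B=\omega\|\mathbf v\|$, although every $B_{ii}$ exceeds 1. So the diagonal of $\mathbf B$ is a poor substitute for $\mathbf B$ on every support of size at least 2. For any nonempty $T$, however, $d_T(\mathbf e_i)^2\le2\omega^2$, and every $S$ is $(T,1)$-regular.

The next theorem shows that a random $T$ has this effect on every matrix.

**Theorem 2.** *Let $\mathbf B\succeq\mathbf 0$, let $t\ge1$ be an integer, and let $0<\delta<1/2$. Let $S$ be a uniformly random $k$-subset of $[n]$, and let $T\sim\mathrm{Bern}(\min\{1,M/n\})$ be independent of $S$. For an absolute constant $C$:*

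*(i) If $M\ge M_*:=Ck^2\delta^{-1}\log(n/\delta)$, then $S$ is $(T,1)$-regular with probability at least $1-\delta$.*

*(ii) If $M\ge M_t:=k^{1+1/t}(C\delta^{-1}\log n)^{12t}$, then $S$ is $(T,t)$-regular with probability at least $1-\delta$.*

The proof occupies the next two subsections.

### B. A Metric Adapted to Random Supports

Given $\mathbf K\succ\mathbf 0$, let $\mathbf c_i=\mathbf K^{1/2}\mathbf e_i$, and let $\boldsymbol\Pi_J$ be the orthogonal projector onto $\mathrm{span}\{\mathbf c_i:i\in J\}$. We first choose $\mathbf K$ so that random spans favor no direction, while $\|\cdot\|_K$ lies between $d_T/\sqrt2$ and $\|\cdot\|_B$. This matrix is used only in the analysis.

**Lemma 3.** *Let $\mathbf B\succ\mathbf 0$, $0<\eta<1$, $N=\lceil8\eta^{-1}\log(n/\delta)\rceil$ and $0<p<1/N$. There is a matrix $\mathbf 0\prec\mathbf K\preceq\mathbf B$ with the following properties.*

*(a) For $J\sim\mathrm{Bern}(p)$, $\ \mathbb E\,\boldsymbol\Pi_J\preceq\eta\mathbf I_n$.*

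*(b) If $T\sim\mathrm{Bern}(q)$ with $q\ge Np$, then with probability at least $1-\delta$, $\ d_T(\mathbf x)^2\le2\|\mathbf x\|_K^2$ for all $\mathbf x$.*

*Proof:* See Appendix A. ∎

### C. Splitting a Random Support

We call a set *$t$-split* if it has a partition into blocks $g$ of size at most $t$ such that $\sum_g\|\mathbf v_g\|_K^2\le2\|\mathbf v\|_K^2$ for all $\mathbf v$ supported on it. Every subset of a $t$-split set is $t$-split. Let $c_0$ be the constant in the Park–Pham theorem, which is stated in Appendix B.

**Proposition 4.** *Suppose $\mathbb E\,\boldsymbol\Pi_J\preceq\eta\mathbf I_n$ for $J\sim\mathrm{Bern}(p)$, and let $S'\sim\mathrm{Bern}(k/n)$.*

*(i) If $p=k/n$ and $\eta=\delta/(6k)$, then $S'$ is 1-split with probability at least $1-\delta$.*

*(ii) Put $r=\lceil4\delta^{-1}\log n\rceil$, $\rho=\delta/(16t\,r^{2t})$ and $\Lambda=(k/(\rho\delta))^{1/t}$. If*
$$\eta=\frac{\delta}{16t^2r^t\log n},\qquad p=\frac{c_0\Lambda k\log n}{\rho n}<1,$$
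*then $S'$ is $t$-split with probability at least $1-3\delta$.*

*Proof:* See Appendix B. ∎

*Proof of Theorem 2:* If $M\ge n$, then $d_T=0$ and there is nothing to prove. So let $M<n$, and suppose first that $\mathbf B\succ\mathbf 0$. Take $p,\eta$ from Proposition 4 and $N$ from Lemma 3.

In case (i), $nNp=kN\le M_*$. In case (ii), each of $\log n$, $\log(n/\delta)$ and $1/\delta$ is $O(r)$, so
$$nNp=c_0N\log n\,(k/\rho)^{1+1/t}\delta^{-1/t}\le Ct^4r^{3t+9}k^{1+1/t}\le M_t.$$
In both cases $Np\le M/n<1$, and Lemma 3 supplies $\mathbf K$.

The size of $S'$ is binomial with integer mean $k$, so $|S'|\ge k$ with probability at least $1/2$. Conditionally on this event, a uniform $k$-subset of $S'$ is distributed as $S$. Hence $S$ is split with probability at least $1-6\delta$. If the event in Lemma 3(b) also holds, then
$$\sum_gd_T(\mathbf v_g)^2\le2\sum_g\|\mathbf v_g\|_K^2\le4\|\mathbf v\|_K^2\le4\|\mathbf v\|_B^2.$$
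Replacing $\delta$ by $\delta/7$ gives the claim.

For singular $\mathbf B$, apply the result to $\mathbf B+\omega\mathbf I_n$. There are finitely many pairs $(S,T)$ and partitions, so along some sequence $\omega\to0$ the regular pairs and their partitions do not change. Adding $\omega\mathbf I_n$ only increases $d_T$, so (1) passes to the limit. ∎

### D. Elimination Followed by Semidefinite Relaxation

We now turn to the general problem. For $\lambda$ slightly below $\lambda_1$, the form $\lambda\mathbf B-\mathbf A$ is negative only near the direction of $\mathbf v$. After the variables in $T$ are eliminated, Theorem 2(i) provides a negative direction with $\ell_1$-norm $O(\sqrt k)$. This is the setting of the relaxation in [1]. We use that relaxation to select variables, and finish with an ordinary GEP.

**Algorithm 1.** Set $\theta=\epsilon\gamma/40$ and $s=400k/\theta^2$. Divide the data into three equal batches, with averages $(\hat{\mathbf A}_b,\hat{\mathbf B}_b)$, $b=1,2,3$.

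1. Draw $T\sim\mathrm{Bern}(\min\{1,M_*/n\})$.
2. For each $\lambda\in\theta\mathbb Z\cap[-2,2]$, put $\hat{\mathbf H}_b=\lambda\hat{\mathbf B}_b-\hat{\mathbf A}_b$ and do the following. Skip $\lambda$ if $(\hat{\mathbf H}_1)_T$ is not positive definite or a denominator vanishes.
   - (a) Let $\mathbf L\mathbf x$ be the minimizer of $\mathbf z^T\hat{\mathbf H}_1\mathbf z$ over $\mathbf z\in\mathbf x+E_T$. This map is linear and vanishes on $E_T$. For $i\notin T$, put $\mathbf u_i=\mathbf L\mathbf e_i/\|\mathbf L\mathbf e_i\|_{\hat B_1}$.
   - (b) Find $\mathbf Z$ solving, to additive accuracy $\theta/8$,
$$\text{minimize}\ \sum_{i,j\notin T}Z_{ij}\,\mathbf u_i^T\hat{\mathbf H}_2\mathbf u_j\quad\text{subject to}\quad\mathbf Z\succeq\mathbf 0,\ \ \sum_{i,j}|Z_{ij}|\le s.\tag{2}$$
   - (c) Draw $N_0=\lceil4096s^2/(\theta\delta)\rceil$ indices independently, with probabilities proportional to $w_i=\sum_j|Z_{ij}|$.
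3. Let $J$ consist of $T$ and all indices drawn. Return the leading generalized eigenvector of $((\hat{\mathbf A}_3)_J,(\hat{\mathbf B}_3)_J)$, padded with zeros.

### E. Sparse GEP with Special Structure

When $\mathbf A=\mathbf a\mathbf a^T$, a greedy method suffices and larger blocks can be exploited. Define
$$F(\mathbf x)=2\mathbf a^T\mathbf x-\mathbf x^T\mathbf B\mathbf x,\qquad\Phi(J)=\max_{\mathbf x\in E_J}F(\mathbf x).$$
If $\mathbf B_J\succ\mathbf 0$, optimizing the scale of $\mathbf x$ shows that $\Phi(J)$ is the largest value of $R$ on $E_J$.

**Algorithm 2.**

1. Draw $T\sim\mathrm{Bern}(\min\{1,M_t/n\})$ and set $J_0=T$.
2. Set $J_{j+1}=J_j\cup g$, where $g$ maximizes $\Phi(J_j\cup g)$ over all $|g|\le t$.
3. After $\lceil32k/\epsilon\rceil$ steps, return a maximizer of $F$ on the current set.

This takes $n^{t+O(1)}/\epsilon$ operations. Its analysis is the usual one for greedy approximation [19], applied to the blocks in (1).

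**Proposition 5.** *Suppose that $\mathbf B\succeq\mathbf 0$, that $\Phi$ is finite on the sets examined, and that (1) holds with a constant $c$ in place of 4. Then for all $\mathbf v\in E_S$ and $j\ge1$,*
$$F(\mathbf v)-\Phi(J_j)\le4ck\|\mathbf v\|_B^2/j.$$

*Proof:* See Appendix C. ∎

## IV. Performance Analysis

We use the following standard consequence of Bernstein's inequality and a $1/4$-net [20, Sections 2.8 and 4.4].

**Lemma 6.** *Let Assumption 1 hold, let $E$ be a fixed subspace of dimension $D$, and let $0<\zeta\le1$. Averages $\hat{\mathbf A},\hat{\mathbf B}$ of at least $C\zeta^{-2}(D+\log(1/\delta))$ observations satisfy, with probability at least $1-\delta$,*
$$|\mathbf x^T(\hat{\mathbf A}-\mathbf A)\mathbf y|,\ |\mathbf x^T(\hat{\mathbf B}-\mathbf B)\mathbf y|\le\zeta\|\mathbf x\|_B\|\mathbf y\|_B\qquad(\mathbf x,\mathbf y\in E).$$

We also use that $|T|\le2M$ with probability at least $1-e^{-M/3}$, which exceeds $1-\delta$ for $M=M_*$ or $M_t$. Probabilities below are over $S$, the data and the algorithm.

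**Theorem 7.** *Consider the general setting of Section II, with any $\mathbf B\succ\mathbf 0$ and $0<\epsilon\le1$. If*
$$m\ge\frac{Ck^2\log(n/\delta)}{\delta(\epsilon\gamma)^8},$$
*then with probability at least $1-6\delta$, Algorithm 1 returns a vector $\hat{\mathbf x}$ with*
$$R(\hat{\mathbf x})\ge\lambda_1-\epsilon,\qquad\|\hat{\mathbf x}\|_0\le\frac{Ck^2\log(n/\delta)}{\delta(\epsilon\gamma)^6}.$$
*The running time is polynomial in $n$, $m$, $1/\epsilon$, $1/\gamma$ and $1/\delta$.*

*Proof:* Normalize $\|\mathbf v\|_B=1$, and note that $\gamma\le2$. Except with probability $2\delta$, the set $S$ is $(T,1)$-regular and $|T|\le2M_*$. The bound on $\|\hat{\mathbf x}\|_0$ then follows from $|J|\le|T|+(4/\theta+1)N_0$. The main task is to show that
$$\max_{E_J}R\ge\lambda_1-24\theta/\gamma.\tag{3}$$

If $\max_{E_T}R\ge\lambda_1-3\theta$, then (3) is immediate. Otherwise, fix a grid point $\lambda\in[\lambda_1-2\theta,\lambda_1-\theta]$ and put $\mathbf H=\lambda\mathbf B-\mathbf A$. Then
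$$\mathbf f^T\mathbf H\mathbf f\ge\theta\|\mathbf f\|_B^2\ \ (\mathbf f\in E_T),\qquad\mathbf v^T\mathbf H\mathbf v\le-\theta,\qquad|\mathbf x^T\mathbf H\mathbf y|\le3\|\mathbf x\|_B\|\mathbf y\|_B.$$

*1) Elimination.* Let $\zeta=\theta^3/200$. Apply Lemma 6 to the $n+1$ spaces $E_T+\mathrm{span}(\mathbf x)$ with $\mathbf x\in\{\mathbf e_1,\ldots,\mathbf e_n,\mathbf v\}$. Except with probability $\delta$, both $\hat{\mathbf H}_1$ and $\hat{\mathbf B}_1$ have error at most $\zeta$ on all of them. In particular, $\hat{\mathbf H}_1$ is positive definite on $E_T$.

For such an $\mathbf x$, write $\mathbf L\mathbf x=\mathbf x_0+\mathbf f$, where $\mathbf f\in E_T$ and $\mathbf x_0$ is $\mathbf B$-orthogonal to $E_T$. Then $\|\mathbf x_0\|_B=d_T(\mathbf x)$. The optimality condition $\mathbf f^T\hat{\mathbf H}_1(\mathbf x_0+\mathbf f)=0$ gives $(\theta/2)\|\mathbf f\|_B^2\le4\|\mathbf f\|_B\|\mathbf x_0\|_B$. Hence
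$$\|\mathbf L\mathbf x\|_B\le9\,d_T(\mathbf x)/\theta.$$
It follows that $\|\mathbf L\mathbf e_i\|_{\hat B_1}\le10\,d_T(\mathbf e_i)/\theta$. Also $\|\mathbf u_i\|_B\le2$, by the accuracy of $\hat{\mathbf B}_1$.

We have $\mathbf L\mathbf v=\sum_iy_i\mathbf u_i$ with $y_i=v_i\|\mathbf L\mathbf e_i\|_{\hat B_1}$. By (1) and the Cauchy–Schwarz inequality,
$$\|\mathbf y\|_1\le20\sqrt k/\theta=\sqrt s.$$
Since $\mathbf L\mathbf v$ minimizes the empirical form over $\mathbf v+E_T$,
$$(\mathbf L\mathbf v)^T\mathbf H(\mathbf L\mathbf v)\le\mathbf v^T\hat{\mathbf H}_1\mathbf v+81\zeta/\theta^2\le-\theta+\zeta+81\zeta/\theta^2\le-\theta/2.$$

*2) Relaxation.* The second batch is independent of the $\mathbf u_i$. Apply Lemma 6 to each span of two of them. Except with probability $\delta$,
$$|\mathbf u_i^T(\hat{\mathbf H}_2-\mathbf H)\mathbf u_j|\le\theta/(8s)\qquad\text{for all }i,j.$$
This needs $Ck^2\theta^{-6}\log(n/\delta)$ samples. The objective of (2) is therefore within $\theta/8$ of its population value on the whole feasible set. Since $\mathbf y\mathbf y^T$ is feasible,
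$$\sum_{i,j}Z_{ij}\,\mathbf u_i^T\mathbf H\mathbf u_j\le-\theta/2+3\theta/8=-\theta/8.\tag{4}$$

*3) Selection.* Let $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\mathbf Z)$. Write $\mathbf x=\sum_i\xi_i\mathbf u_i=\alpha\mathbf v+\mathbf x_\perp$, with $\mathbf x_\perp$ being $\mathbf B$-orthogonal to $\mathbf v$. As $\lambda-\lambda_2\ge\gamma/2$,
$$\mathbf x^T\mathbf H\mathbf x\ge-2\theta\alpha^2+(\gamma/2)\|\mathbf x_\perp\|_B^2.$$
Taking expectations and using (4) gives
$$\mathbb E\alpha^2\ge1/16,\qquad\mathbb E\|\mathbf x_\perp\|_B^2\le(4\theta/\gamma)\,\mathbb E\alpha^2.$$
By the Cauchy–Schwarz inequality, $\bar{\mathbf x}=\mathbb E[\alpha\mathbf x]/\mathbb E\alpha^2$ satisfies $\|\bar{\mathbf x}-\mathbf v\|_B^2\le4\theta/\gamma$. Moreover, $\bar{\mathbf x}=\sum_ib_i\mathbf u_i$ with
$$|b_i|=\Big|\sum_jZ_{ij}\langle\mathbf u_j,\mathbf v\rangle_B\Big|\Big/\mathbb E\alpha^2\le32w_i.$$

We now use Maurey's sampling argument. Let $\pi_i=w_i/\sum_jw_j$, and let $\tilde{\mathbf x}\in E_J$ be the average of $(b_i/\pi_i)\mathbf u_i$ over the $N_0$ indices drawn for this $\lambda$. The terms are independent, have mean $\bar{\mathbf x}$, and have $\mathbf B$-norm at most $64s$. By Markov's inequality, $\|\tilde{\mathbf x}-\bar{\mathbf x}\|_B^2\le\theta$ except with probability $\delta$.

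In that case $\|\tilde{\mathbf x}-\mathbf v\|_B^2\le12\theta/\gamma<1$, which bounds the squared sine of the $\mathbf B$-angle between the two vectors. The spectrum has width at most 2, so (3) follows.

*4) The final GEP.* The third batch is independent of $J$. Lemma 6 with $\zeta=\theta$ shows that, except with probability $\delta$, the empirical quotient is within $4\theta$ of $R$ on $E_J$. This needs $C\theta^{-2}(|J|+\log(1/\delta))$ samples. Therefore
$$R(\hat{\mathbf x})\ge\lambda_1-24\theta/\gamma-8\theta\ge\lambda_1-\epsilon.\qquad∎$$

For the spiked Gaussian model with $\mathbf B=\mathbf I_n$, it is shown in [4] that, under the planted clique hypothesis and with polynomially related parameters, no polynomial-time estimator is consistent with $k^{2-c}$ samples for any fixed $c>0$. Randomly permuting the coordinates makes the support uniform, so this lower bound applies to our model. The exponent 2 in Theorem 7 is thus optimal under that hypothesis.

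In the rank-one case, no eigengap is needed and the leading eigenvector need not be sparse.

**Theorem 8.** *Let $t\ge1$, $0<\epsilon\le1/3$ and $M'=M_t+(tk/\epsilon)\log n$. Each of the following holds with probability at least $1-3\delta$, and in each the output $\hat{\mathbf x}$ of Algorithm 2 has at most $2M_t+Ctk/\epsilon$ nonzero entries.*

*(a) Exact data. For any $\mathbf B\succ\mathbf 0$, and simultaneously for all $\mathbf a$, $\ F(\hat{\mathbf x})\ge(1-\epsilon)\Phi(S)$.*

*(b) Sampled data. Let $\mathbf B^{(j)}$ be as in Assumption 1 and let $\mathbf a\mathbf a^T\preceq\mathbf B$. Let $\mathbf a^{(j)}$ be i.i.d. with mean $\mathbf a$, such that $\mathbf x^T(\mathbf a^{(j)}-\mathbf a)$ has subexponential norm at most $\nu\|\mathbf x\|_B$. If $m\ge CM'/\epsilon^2$ and the algorithm is run on the sample averages, then $R(\hat{\mathbf x})\ge\Phi(S)-C\epsilon$, with $R(\mathbf 0):=0$.*

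*(c) Fixed design. Let $\mathbf X\in\mathbb R^{m\times n}$ be any matrix fixed before $S$. Let $\mathbf y=\mathbf X\boldsymbol\beta+\boldsymbol\xi$, where $\boldsymbol\beta\in E_S$ and the noise entries are independent, centered and $\sigma$-subgaussian. With $\mathbf B=\mathbf X^T\mathbf X/m$ and $\mathbf a=\mathbf X^T\mathbf y/m$,*
$$\frac{\|\mathbf X(\hat{\mathbf x}-\boldsymbol\beta)\|^2}{m}\le\epsilon\,\frac{\|\mathbf X\boldsymbol\beta\|^2}{m}+\frac{C\sigma^2M'}{m}.$$

*Proof:* Except with probability $2\delta$, the set $S$ is $(T,t)$-regular and $|T|\le2M_t$. Let $j=\lceil32k/\epsilon\rceil$. Let $\mathcal E$ be the family of spaces $E_{T\cup I}$ with $|I|\le tj+k$. Their dimensions and $\log(|\mathcal E|/\delta)$ are all $O(M')$.

(a) Apply Proposition 5 with $c=4$ to the maximizer $\mathbf v$ of $F$ on $E_S$, for which $F(\mathbf v)=\|\mathbf v\|_B^2=\Phi(S)$.

(b) Use Lemma 6, its analogue for linear forms, and a union bound over $\mathcal E$. Except with probability $\delta$, on every space in $\mathcal E$,
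$$|\mathbf x^T(\hat{\mathbf B}-\mathbf B)\mathbf x|\le\epsilon\|\mathbf x\|_B^2,\qquad|\mathbf x^T(\hat{\mathbf a}-\mathbf a)|\le\epsilon\|\mathbf x\|_B.$$
Then (1) holds for $\hat{\mathbf B}$ with constant $4(1+\epsilon)/(1-\epsilon)\le8$. By Proposition 5, the empirical quotient of $\hat{\mathbf x}$ is at least $1-\epsilon$ times the best one on $E_S$. Since $|\mathbf a^T\mathbf x|\le\|\mathbf x\|_B$, the empirical and population quotients differ by $O(\epsilon)$ on these spaces.

(c) Let $e=\|\hat{\mathbf x}-\boldsymbol\beta\|_B$. Proposition 5 with $\mathbf v=\boldsymbol\beta$ gives
$$e^2\le\frac2m\boldsymbol\xi^T\mathbf X(\hat{\mathbf x}-\boldsymbol\beta)+\frac\epsilon2\|\boldsymbol\beta\|_B^2.$$
Except with probability $\delta$, the projection of $\boldsymbol\xi$ onto $\mathbf XE$ has squared norm at most $C\sigma^2M'$ for every $E\in\mathcal E$. This follows from a net argument and a union bound. The vector $\hat{\mathbf x}-\boldsymbol\beta$ lies in one of these spaces. So the first term is at most $e^2/2+C\sigma^2M'/m$, and the claim follows. ∎

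At constant signal-to-noise ratio, of order $k\log(n/k)$ samples are necessary for any estimator, already for Gaussian designs [21]. Parts (b) and (c) come within a factor $k^{1/t}\,\mathrm{polylog}(n)$ of this for every $\mathbf B$. Part (a) shows that, on typical supports, the same factor replaces the condition number in the sparsity barrier of [11].

## V. Conclusions

Eliminating a small random set of variables removes the conditioning of $\mathbf B$ from the sparse GEP on all but a $\delta$ fraction of supports. The sample size then has exponent 2 in $k$ for general $\mathbf A$, and an exponent arbitrarily close to 1 for rank-one $\mathbf A$. These are the exponents for $\mathbf B=\mathbf I_n$.

The results do not cover supports chosen adversarially with knowledge of $\mathbf B$, and the outputs have more than $k$ nonzero entries. We have not optimized the powers of $\epsilon$, $\gamma$ and $\delta$, nor tested the algorithms numerically. It remains open whether $k\,\mathrm{polylog}(n)$ samples suffice for rank-one $\mathbf A$ in polynomial time.

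## Appendix A: Proof of Lemma 3

We use the matrix Chernoff bounds [22, Theorem 5.1.1]. Let $\mathbf W$ be a sum of independent positive semidefinite matrices of size at most $n$, each of norm at most $b$, and let $\mu=\lambda_{\min}(\mathbb E\mathbf W)$. Then
$$\mathbb P\{\lambda_{\min}(\mathbf W)\le\mu/2\}\le ne^{-\mu/(8b)},\tag{5}$$
$$\mathbb E\|\mathbf W\|\le2\|\mathbb E\mathbf W\|+b\log n.\tag{6}$$

For $\mathbf K\succ\mathbf 0$ and $J\sim\mathrm{Bern}(p)$, define
$$\psi(\mathbf K)=\mathrm{tr}(\mathbf B^{-1}\mathbf K)-\log\det\mathbf K+\eta^{-1}\,\mathbb E\log\det\mathbf K_J,$$
where an empty determinant equals 1.

Let $h_i$ be the squared distance from $\mathbf c_i$ to $\mathrm{span}(\mathbf c_1,\ldots,\mathbf c_{i-1})$. Gram–Schmidt orthogonalization gives $\det\mathbf K=\prod_ih_i$ and $\det\mathbf K_J\ge\prod_{i\in J}h_i$. Hence $\mathbb E\log\det\mathbf K_J\ge p\log\det\mathbf K$, and
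$$\psi(\mathbf K)\ge\mathrm{tr}(\mathbf B^{-1}\mathbf K)-(1-p/\eta)\log\det\mathbf K.$$
Since $p<1/N<\eta$, the right side tends to infinity as $\mathbf K$ becomes singular or unbounded. So $\psi$ has a minimizer, at which its gradient vanishes:
$$\mathbf K^{-1}=\mathbf B^{-1}+\eta^{-1}\,\mathbb E\,\mathbf K_J^{+}.$$
Here $\mathbf K_J^+$ is $(\mathbf K_J)^{-1}$ padded with zeros. In particular, $\mathbf K\preceq\mathbf B$.

Note that $\boldsymbol\Pi_J=\mathbf K^{1/2}\mathbf K_J^+\mathbf K^{1/2}$. With $\mathbf D=\mathbf K^{1/2}\mathbf B^{-1}\mathbf K^{1/2}$, the equation becomes
$$\mathbf D+\eta^{-1}\,\mathbb E\,\boldsymbol\Pi_J=\mathbf I_n,$$
which proves (a).

For (b), couple $T$ so that it contains $N$ independent copies $J_1,\ldots,J_N$ of $J$. The matrix
$$\mathbf W=\mathbf D+(\eta N)^{-1}\sum_l\boldsymbol\Pi_{J_l}$$
has mean $\mathbf I_n$. Split $\mathbf D$ into deterministic pieces of norm at most $1/(\eta N)$. By (5), $\mathbf W\succeq\mathbf I_n/2$ except with probability $ne^{-\eta N/8}\le\delta$.

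By duality,
$$d_T(\mathbf x)=\max\{\boldsymbol\varphi^T\mathbf x:\ \boldsymbol\varphi_T=\mathbf 0,\ \boldsymbol\varphi^T\mathbf B^{-1}\boldsymbol\varphi\le1\}.$$
For a feasible $\boldsymbol\varphi$, the vector $\mathbf z=\mathbf K^{-1/2}\boldsymbol\varphi$ is orthogonal to $\mathbf c_i$ for all $i\in T$. Thus
$$\|\mathbf z\|^2/2\le\mathbf z^T\mathbf W\mathbf z=\mathbf z^T\mathbf D\mathbf z=\boldsymbol\varphi^T\mathbf B^{-1}\boldsymbol\varphi\le1.$$
It follows that $\boldsymbol\varphi^T\mathbf x=\mathbf z^T\mathbf K^{1/2}\mathbf x\le\sqrt2\,\|\mathbf x\|_K$. ∎

## Appendix B: Proof of Proposition 4

The projector $\boldsymbol\Pi_J$ increases with $J$. So the hypothesis also holds for smaller inclusion probabilities and for smaller ground sets.

### Part (i)

Let $\bar{\mathbf c}_i=\mathbf c_i/\|\mathbf c_i\|$, and let $\mathbf G$ be the Gram matrix of these vectors for $i\in S'$. Put $\chi_i=\|\boldsymbol\Pi_{S'\setminus\{i\}}\bar{\mathbf c}_i\|^2$. The set $S'\setminus\{i\}$ is independent of the event $i\in S'$, so $\mathbb E\sum_{i\in S'}\chi_i\le k\eta$. The sum is therefore at most $1/6$ except with probability $\delta$.

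We have $\sum_{j\ne i}G_{ij}^2\le\|\mathbf G\|\chi_i$. Hence $f=\|\mathbf G-\mathbf I\|_F$ satisfies $f^2\le(1+f)/6$, which gives $f\le1/2$. Thus $\mathbf G\succeq\mathbf I/2$, and $S'$ is 1-split.

### Part (ii)

We use the theorem of Park and Pham [17, Theorem 1.1] in the following form.

*There is an absolute constant $c_0\ge2$ with this property. Let $\mathcal F$ be an increasing family of subsets of a set of size at most $n$, and suppose that a $\mathrm{Bern}(p)$ set lies in $\mathcal F$ with probability at most $1/2$. Then there is a family $\mathcal W$ such that every member of $\mathcal F$ contains a member of $\mathcal W$, and*
$$\sum_{W\in\mathcal W}\Big(\frac{p}{c_0\log n}\Big)^{|W|}\le\frac12.$$

Put $p_1=k/(\rho n)$ and $\tau^2=2t\eta$, so that $p/(c_0\log n)=\Lambda p_1$. Let $U\sim\mathrm{Bern}(p_1)$, and obtain $S'$ by keeping each element of $U$ with probability $\rho$. We first partition $U$. Conditionally on $U$, the blocks then meet $S'$ independently.

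*1) $U$ has a partition into small, separated blocks.* For $1\le|g|\le t$, let
$$\mathcal F_g=\{J\subseteq[n]\setminus g:\ \|\boldsymbol\Pi_g\boldsymbol\Pi_J\|>\tau\}.$$
This family is increasing. By Markov's inequality, its $\mathrm{Bern}(p)$ probability is at most $\mathbb E\,\mathrm{tr}(\boldsymbol\Pi_g\boldsymbol\Pi_J)/\tau^2\le t\eta/\tau^2=1/2$. Let $\mathcal W_g$ be the family of subsets of $[n]\setminus g$ given by the theorem above. Its members are nonempty, and $\sum_{W\in\mathcal W_g}(\Lambda p_1)^{|W|}\le1/2$.

A *chain* starts from $g_0=\{i\}$ and continues by $g_l=g_{l-1}\cup W_l$, where $|g_{l-1}|\le t$ and $W_l\in\mathcal W_{g_{l-1}}$. If a chain ends in a set of size greater than $t$, then $\sum_l|W_l|\ge t$. That set lies in $U$ with probability
$$p_1\prod_lp_1^{|W_l|}\le p_1\Lambda^{-t}\prod_l(\Lambda p_1)^{|W_l|}.$$
Summing over the starting index, the length and the sets $W_l$ gives at most $np_1\Lambda^{-t}\sum_{j\ge1}2^{-j}=\delta$. Suppose from now on that $U$ contains no such chain.

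From each $i\in U$, extend a chain inside $U$ for as long as possible, by a fixed rule. It ends in a set $g(i)\ni i$ of size at most $t$. The set $U\setminus g(i)$ contains no member of $\mathcal W_{g(i)}$, so it is not in $\mathcal F_{g(i)}$. Writing $\alpha(J)=\|\boldsymbol\Pi_J\boldsymbol\Pi_{U\setminus J}\|$, we get $\alpha(g(i))\le\tau$.

The sets $g(i)$ may overlap, so we refine them. Clearly $\alpha(J)=\alpha(U\setminus J)$. Minimizing over the entries outside $J$ shows that $1-\alpha(J)^2$ is the largest $c\le1$ such that $c\|\mathbf v_J\|_K^2\le\|\mathbf v\|_K^2$ for all $\mathbf v\in E_U$. Applying this twice gives
$$1-\alpha(J\cap J')^2\ge(1-\alpha(J)^2)(1-\alpha(J')^2).$$
Partition $U$ into the nonempty sets $h=g(i)\setminus\bigcup_{j<i}g(j)$. At most $t-1$ elements are removed from $g(i)$, so $h$ is the intersection of $g(i)$ with at most $t-1$ sets $U\setminus g(j)$. Therefore
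$$|h|\le t,\qquad\alpha(h)^2\le1-(1-\tau^2)^t\le t\tau^2.\tag{7}$$

*2) The blocks do not concentrate in one direction.* Let $\sigma=\|\sum_h\boldsymbol\Pi_h\|$. We show that $\sigma\le r^t$, outside an event of probability $\delta$.

Represent $U$ as the union of $r$ independent $\mathrm{Bern}(p')$ sets $U_1,\ldots,U_r$. Then $p_1/r\le p'\le p_1$. Put $\mathbf P=\mathbb E[\boldsymbol\Pi_{U_1}\mid U]$. By symmetry, Jensen's inequality and (6),
$$\mathbb E\|\mathbf P\|\le\frac1r\,\mathbb E\Big\|\sum_l\boldsymbol\Pi_{U_l}\Big\|\le2\eta+\frac{\log n}r\le\frac\delta2.$$
So $\|\mathbf P\|\le1/2$ except with probability $\delta$. Fix such a nonempty $U$.

Given $U$, the events $h\subseteq U_1$ are independent and have probability at least $\pi=r^{-t}$. We can thus choose independent Bernoulli variables $\xi_h$ of mean $\pi$ such that $\xi_h=1$ implies $h\subseteq U_1$.

Let $\mathbf x$ be a unit leading eigenvector of $\sum_h\boldsymbol\Pi_h$, and let $\mathbf y=\sum_h\xi_h\boldsymbol\Pi_h\mathbf x$. Then $\mathbf y$ lies in the range of $\boldsymbol\Pi_{U_1}$, and
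$$\mathbb E\,\mathbf x^T\mathbf y=\pi\sigma,\qquad\mathbb E\|\mathbf y\|^2\le\pi^2\sigma^2+\pi\sigma.$$
By the Cauchy–Schwarz inequality,
$$\pi^2\sigma^2\le\mathbb E\|\mathbf y\|^2\cdot\mathbf x^T\mathbf P\mathbf x\le(\pi^2\sigma^2+\pi\sigma)/2.$$
Hence $\sigma\le1/\pi=r^t$.

*3) The blocks that meet $S'$ are jointly almost orthogonal.* Fix $U$ as in steps 1 and 2. Let $\mathbf Q_h$ be an orthonormal basis of the range of $\boldsymbol\Pi_h$. Let $\mathbf G=(\mathbf Q_h^T\mathbf Q_{h'})_{h,h'}$ and $\mathbf O=\mathbf G-\mathbf I$. Then $\|\mathbf G\|=\sigma\ge1$, so $\|\mathbf O\|\le\sigma$.

The diagonal blocks of $\mathbf O$ vanish, and $\sum_{h'\ne h}\boldsymbol\Pi_{h'}\preceq\sigma\boldsymbol\Pi_{U\setminus h}$. By (7), the block column $\mathbf O_h$ satisfies
$$\|\mathbf O_h\|^2=\Big\|\mathbf Q_h^T\sum_{h'\ne h}\boldsymbol\Pi_{h'}\,\mathbf Q_h\Big\|\le\sigma t\tau^2.$$

Each block meets $S'$ independently, with probability at most $t\rho$. Since $\sum_h\mathbf O_h\mathbf O_h^T=\mathbf O^2$, the bound (6) gives
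$$\mathbb E\Big\|\sum_{h\cap S'\ne\emptyset}\mathbf O_h\mathbf O_h^T\Big\|\le2t\rho\sigma^2+\sigma t\tau^2\log n\le\frac\delta8+\frac\delta8.$$
Except with probability $\delta$, this norm is at most $1/4$. The columns of $\mathbf O$ indexed by these blocks then form a matrix of norm at most $1/2$, and so does the corresponding principal submatrix.

Consequently, $\mathbf G\succeq\mathbf I/2$ on these blocks. This means that $\sum_h\|\mathbf v_h\|_K^2\le2\|\mathbf v\|_K^2$ for all $\mathbf v\in E_{S'}$. The nonempty sets $h\cap S'$ form the required partition, and the total failure probability is at most $3\delta$. ∎

## Appendix C: Proof of Proposition 5

Let $\mathbf x$ maximize $F$ on $E_{J_j}$, and put $\mathbf z=\mathbf a-\mathbf B\mathbf x$. Then $\mathbf z$ vanishes on $J_j\supseteq T$. Let $\Delta_j=F(\mathbf v)-\Phi(J_j)$ and $\Gamma=\Delta_j-\Delta_{j+1}\ge0$.

For a block $g$ of $S$, a vector $\mathbf f\in E_T$ and a scalar $\kappa$, the greedy choice gives
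$$\Gamma\ge F(\mathbf x+\kappa(\mathbf v_g-\mathbf f))-F(\mathbf x)=2\kappa\,\mathbf z^T\mathbf v_g-\kappa^2\|\mathbf v_g-\mathbf f\|_B^2.$$
Optimizing over $\kappa$ and $\mathbf f$ yields $|\mathbf z^T\mathbf v_g|\le\sqrt\Gamma\,d_T(\mathbf v_g)$. There are at most $k$ blocks, so by concavity of $F$,
$$\Delta_j\le2\mathbf z^T(\mathbf v-\mathbf x)=2\mathbf z^T\mathbf v\le2\sqrt\Gamma\sum_gd_T(\mathbf v_g)\le\sqrt{\Gamma D},\qquad D=4ck\|\mathbf v\|_B^2.$$
If $D=0$, the claim follows at once. Otherwise, as long as $\Delta_{j+1}>0$, we have $\Delta_{j+1}\le\Delta_j-\Delta_j^2/D$, and hence $1/\Delta_{j+1}\ge1/\Delta_j+1/D$. Therefore $\Delta_j\le D/j$. ∎
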